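\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\X}{\mathcal{X}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\ball}{\mathbb{B}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\coreeps}{\varepsilon_{\mathrm{core}}}
\newcommand{\piout}{\pi_{\mathrm{out}}}
\newcommand{\IBE}{\mathrm{IBE}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Rp}{\mathfrak{R}^{\mathrm{p}}}
\newcommand{\Rd}{\mathfrak{R}^{\mathrm{d}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\rms}[1]{\|#1\|_{L^2}}

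\title{Nearly Query-Optimal Global Planning in Large MDPs\\ via Primal-Dual Optimization and Feature Matching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study planning with linear function approximation in a large discounted Markov decision process whose generative model can be queried at $m$ core state-action pairs. We give an efficient algorithm that returns a single softmax policy, $\eps$-optimal up to approximation error, after
\[
O\left(\frac{mH^2+R^2D^2\log A}{\eps^2}+\frac{mRD}{\eps}\right)
\]
queries. Here $H$ is the effective horizon, $A$ is the number of actions, and $R$ and $D$ bound the norms of the features and the parameters. The previous bound in this model, due to Neu and Okolo (2023), is of order $m^2R^4D^4\log(mA)/\eps^4$. Our assumptions are also weaker. The core set only needs to cover the mean feature vector of an optimal policy, and if it covers all feature vectors then Bellman closedness is not needed. Finally, we prove that each of the three terms is necessary, so the bound is minimax optimal up to the factor $\log A$.
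\end{abstract}

\section{Introduction}

A planner for a large Markov decision process (MDP) has to turn a limited number of simulated transitions into a good policy without enumerating the states. It is called \emph{global} if it does this work in advance and returns a short description of a policy that can be executed without the simulator. The number of transitions needed is known for tabular MDPs \citep{AMK13}, but much less is known when the planner relies on features that describe the MDP imperfectly. In this paper we determine this number, up to a logarithm of the number of actions, in the core-set model of \citet{NO23}.

Our approach belongs to the linear programming tradition started by \citet{Man60} and combined with function approximation by \citet{SS85} and \citet{FR03}. Stochastic primal-dual methods solve the resulting linear programs (LPs) from samples in the tabular case \citep{CCBG20,JS20}. \citet{NO23} extended them to large MDPs by restricting an LP of \citet{BCKN21} to a \emph{core set} of $m$ state-action pairs. Their guarantee tolerates misspecification, does not involve the feature dimension, and asks the core set to cover only the pairs visited by an optimal policy. Its query complexity, however, scales as $m^2/\eps^4$, because every policy update is preceded by a full policy evaluation. They conjectured that this inner loop may be avoidable, and asked whether their realizability assumptions can be relaxed.

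The inner loop has since been removed in the related setting of offline learning in linear MDPs. There, \citet{HT24} and \citet{NO24} improved the $\eps^{-4}$ rate of \citet{GNOP24} to $\eps^{-2}$ by evaluating all policies on a single data set. This requires uniform convergence, which costs factors of the feature dimension $d$. For example, the bound of \citet{NO24} is at least of order $d^2H^2/\eps^2$, where $H$ is the effective horizon. The actor-critic methods of \citet{ZWB21} and \citet{GM24} allow misspecification in finite-horizon problems, and also depend polynomially on $d$.

The method we develop evaluates no policy at all. It first solves the relaxed LP in a single loop, with two queries per round. The averaged solution defines a good policy, but this policy depends on unknown transition probabilities and cannot be executed. Our main observation is that any policy that reproduces one expected feature vector, under one state distribution that is easy to sample from, inherits the same guarantee. A second phase finds a softmax policy with this property by solving a smooth convex problem. We complement the resulting bound with a lower bound that matches it term by term, apart from a logarithm of the number of actions.

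Apart from \citet{NO23}, the closest results are those of \citet{YW19}, \citet{CY20} and \citet{WYF21}. They obtain the rate $\widetilde O(mH/\eps^2)$ when the transition kernel is linear and every feature vector lies in the convex hull of the core features. Under these stronger assumptions their rate is better than ours, but our lower bound shows that it is impossible under the assumptions of \citet{NO23}. \citet{ZLKB19} and \citet{SS20} use a core set that covers all features to avoid Bellman closedness, respectively for finite-horizon problems and for local planning. \citet{LSW20}, \citet{YHALS22} and \citet{WGKS22} avoid it by simulating whole trajectories, which requires queries outside the core set and multiplies the approximation error by $\sqrt d$.

\paragraph{Notation.}
We write $\Delta_m$ for the probability simplex in $\real^m$, $e_i$ for the $i$-th coordinate vector, and $\norm{\cdot}$ for the Euclidean norm. The Euclidean projection onto a closed convex set $S$ is $\Pi_S$, and the distance to it is $\dist(\cdot,S)$. For a random vector $Y$, we put $\rms{Y}=(\E\norm{Y}^2)^{1/2}$. The symbol $\E_t$ denotes expectation given the history before round $t$.

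\section{Preliminaries}

Consider an MDP with a finite state space $\X$, an action space $\A$ of size $A\ge2$, rewards $r:\X\times\A\to[0,1]$, transition kernel $P$, initial distribution $\nu_0$ and discount factor $\gamma\in(0,1)$. We put $H=1/(1-\gamma)$, denote state-action pairs by $z=(x,a)$, and write $(PV)(z)=\sum_yP(y|z)V(y)$.

For a stationary policy $\pi$, let $(M^\pi Q)(x)=\sum_a\pi(a|x)Q(x,a)$. The value functions of $\pi$ take values in $[0,H]$ and satisfy $Q^\pi=r+\gamma PV^\pi$ and $V^\pi=M^\pi Q^\pi$. For a state distribution $\nu$, let $(\nu\circ\pi)(x,a)=\nu(x)\pi(a|x)$. The normalized discounted occupancy measure of $\pi$ is $\mu^\pi=\nu^\pi\circ\pi$, where
\begin{equation}\label{eq:flow}
\nu^\pi=(1-\gamma)\nu_0+\gamma P^\top\mu^\pi .
\end{equation}
Performance is measured by the normalized return $\rho(\pi)=\ip{\mu^\pi}{r}=(1-\gamma)\ip{\nu_0}{V^\pi}\in[0,1]$.

We are given a feature map $\varphi:\X\times\A\to\real^d$ with $\norm{\varphi(z)}\le R$, and we let $\Phi$ be the matrix with rows $\varphi(z)^\top$. Parameters range over $\ball=\{\theta:\norm\theta\le D\}$, and we assume $RD\ge1$. Each $\theta$ defines $Q_\theta=\Phi\theta$, the function $V_\theta(x)=\max_aQ_\theta(x,a)$, and a maximizing action $a_\theta(x)$, with ties broken in a fixed order. Each $w\in\real^d$ defines a softmax policy and its mean feature vectors,
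\[
\pi_w(a|x)\propto e^{\ip{\varphi(x,a)}{w}},\qquad \psi_w(x)=\sum_a\pi_w(a|x)\varphi(x,a).
\]

The planner knows $\gamma,R,D$, the action set, and the features of $m$ core pairs $z_1,\dots,z_m$. A \emph{query} is one of two operations. Either it draws a state from $\nu_0$, or it names a core pair $z_i$ and returns a state $y\sim P(\cdot|z_i)$ together with a reward in $[0,1]$ of mean $r(z_i)$. The planner learns of a state $x$, and of the vectors $\varphi(x,\cdot)$, when a query returns it. This is the access used by the algorithm of \citet{NO23}.

\section{A tractable game for planning with a core set}

We measure the quality of the core set and of the features by the following quantities.

\begin{definition}[Core-set error]
Let $\C$ be the convex hull of $\varphi(z_1),\dots,\varphi(z_m)$. The core-set error at $z$ is $\coreeps(z)=\dist(\varphi(z),\C)$.
\end{definition}

\begin{definition}[Approximation errors]
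The Q-approximation error of a policy $\pi$ is $\eps_\pi=\min_{\theta\in\ball}\norm{Q^\pi-Q_\theta}_\infty$, and $\theta^\pi$ denotes a minimizer. The greedy and the all-policy inherent Bellman errors are
\begin{align*}
\IBE^*&=\sup_{\theta\in\ball}\,\min_{\theta'\in\ball}\norm{r+\gamma PV_\theta-Q_{\theta'}}_\infty,\\
\IBE&=\sup_\pi\,\sup_{\theta\in\ball}\,\min_{\theta'\in\ball}\norm{r+\gamma PM^\pi Q_\theta-Q_{\theta'}}_\infty .
\end{align*}
\end{definition}

Let $\mu^*$ be the occupancy measure of an optimal policy. In this notation, the main theorem of \citet{NO23} says that $O(m^2R^4D^4\log(mA)/\eps^4)$ queries suffice to find a softmax policy $\piout$ whose expected suboptimality is at most
\begin{equation}\label{eq:old}
\eps+2\E[\eps_{\piout}]+2\,\IBE+2D\ip{\mu^*}{\coreeps}.
\end{equation}

We start from the same relaxed LP as they do. For $\lambda\in\Delta_m$, define
\[
r_\lambda=\sum_i\lambda_ir(z_i),\qquad
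\varphi_\lambda=\sum_i\lambda_i\varphi(z_i),\qquad
\nu_\lambda=(1-\gamma)\nu_0+\gamma\sum_i\lambda_iP(\cdot|z_i).
\]
All three are affine in $\lambda$, and a sample from $\nu_\lambda$ costs one query. The LP maximizes $r_\lambda$ over $\lambda$ and over state-action distributions $u$ with state marginal $\nu_\lambda$, subject to $\Phi^\top u=\varphi_\lambda$. We attach a multiplier $\theta\in\ball$ to the last constraint and maximize over $u$ in closed form. This gives the payoff
\begin{equation}\label{eq:f}
f(\lambda,\theta)=r_\lambda+\ip{\nu_\lambda}{V_\theta}-\ip{\varphi_\lambda}{\theta}
=(1-\gamma)\ip{\nu_0}{V_\theta}+\ip{\lambda}{g(\theta)},
\end{equation}
where $g_i(\theta)=(r+\gamma PV_\theta-Q_\theta)(z_i)$. The function $f$ is affine in $\lambda$ and convex in $\theta$. We denote the value of the game by $f^*=\max_{\lambda\in\Delta_m}\min_{\theta\in\ball}f(\lambda,\theta)$.

The functions $Q_\theta$ can be as large as $RD$, which is often far larger than $H$. Only part of the ball is needed to represent true action-value functions. Let
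\[
B=\min\{RD,2H\}\ge1,\qquad \K=\{\theta\in\ball:\norm{Q_\theta}_\infty\le B\}.
\]
Comparing with $\theta=0$ shows that $\eps_\pi\le H$, and so $\theta^\pi\in\K$ for every policy $\pi$. The planner does not know $\K$, since its definition involves every state.

\section{Algorithm and main results}\label{sec:main}

Algorithm~\ref{alg} has two consecutive phases.
\begin{enumerate}
\item The first phase plays the game $f$ by stochastic mirror descent-ascent \citep{NJLS09}. The $\lambda$-player uses the square-root potential known from multi-armed bandits \citep{AB09,ZS21}. The $\theta$-player uses gradient descent, and also projects onto a constraint valid for $\K$ that the latest transition reveals, as in the random feasibility steps of \citet{Ned11}. The phase records the average weight vector $\bar\lambda$ and the average feature vector $\hat\varphi$ of the greedy actions at the sampled states.
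\item The second phase looks for a softmax policy whose mean feature vector under $\nu_{\bar\lambda}$ is close to $\hat\varphi$. This is maximum-entropy feature matching, a classical tool of imitation learning \citep{AN04,ZMBD08}; see \citet{MNV25} for imitation under $Q^\pi$-realizability. Here the planner imitates its own first phase. The task amounts to making the gradient of a convex function small \citep{FSSSSW19}. We use the recursive gradient estimator of \citet{NLST17} with a decreasing regularizer.
\end{enumerate}
Given the number of rounds $T$ and the number of epochs $K$, we put $\ell=\lceil\log A\rceil$ and
\begin{gather*}
\eta=\min\Bigl\{\frac1{4B\sqrt T},\frac1{6RD\sqrt m}\Bigr\},\qquad \alpha=\frac{D}{4R\sqrt T},\\
\beta=\frac1{100R^2},\qquad \kappa_k=\frac{R^2}{2\ell\,4^k},\qquad n_k=500\,\ell\,4^k .
\end{gather*}

\begin{algorithm}[t]
\caption{Global planning via primal-dual optimization and feature matching.}\label{alg}
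\begin{algorithmic}
\STATE \emph{Phase 1.} Set $\theta_1=0$ and let $\lambda_1$ be uniform.
\FOR{$t=1$ \textbf{to} $T$}
\STATE Draw $x_t\sim\nu_{\lambda_t}$ and $j_t\sim\lambda_t$. Set $a_t=a_{\theta_t}(x_t)$ and $h_t=\varphi(x_t,a_t)-\varphi(z_{j_t})$.
\STATE Draw $i_t\sim q_t$, where $q_{t,i}=\frac12\lambda_{t,i}+\frac1{2m}$. Query $z_{i_t}$ to get a reward $\hat r_t$ and a state $y_t$.
\STATE Set $c_t=\gamma\varphi(y_t,a_{\theta_t}(y_t))-\varphi(z_{i_t})$, \ $\delta_t=\hat r_t+\ip{c_t}{\theta_t}$, \ and \ $\hat g_t=(\delta_t/q_{t,i_t})\,e_{i_t}$.
\STATE Define $\lambda_{t+1}$ by $\lambda_{t+1,i}^{-1/2}=\lambda_{t,i}^{-1/2}-\eta\hat g_{t,i}+b_t$, with $b_t\in\real$ chosen so that $\lambda_{t+1}\in\Delta_m$.
\STATE Let $\theta_t'$ be the projection of $\theta_t$ onto $\{\theta:|\ip{c_t}{\theta}|\le2B\}$. Set $\theta_{t+1}=\Pi_\ball(\theta_t'-\alpha h_t)$.
\ENDFOR
\STATE Set $\bar\lambda=\frac1T\sum_{t=1}^T\lambda_t$ and $\hat\varphi=\frac1T\sum_{t=1}^T\varphi(x_t,a_t)$.
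\STATE \emph{Phase 2.} Set $w_0=0$.
\FOR{$k=1$ \textbf{to} $K$}
\STATE Set $w^{(0)}=w_{k-1}$. Let $\hat\psi$ be the average of $\psi_{w^{(0)}}(x)$ over $4^{k+1}$ fresh draws $x\sim\nu_{\bar\lambda}$.
\STATE Set $p^{(0)}=\hat\psi-\hat\varphi+\kappa_kw^{(0)}$.
\FOR{$s=1$ \textbf{to} $n_k$}
\STATE Set $w^{(s)}=w^{(s-1)}-\beta p^{(s-1)}$ and draw a fresh $x\sim\nu_{\bar\lambda}$.
\STATE Set $p^{(s)}=p^{(s-1)}+\psi_{w^{(s)}}(x)-\psi_{w^{(s-1)}}(x)+\kappa_k(w^{(s)}-w^{(s-1)})$.
\ENDFOR
\STATE Set $w_k=w^{(n_k)}$.
\ENDFOR
\STATE \textbf{Return} $\piout=\pi_{w_K}$.
\end{algorithmic}
\end{algorithm}

The normalizer $b_t$ exists and is unique. Indeed, on the half-line where all the right-hand sides are positive, the sum of the new weights decreases continuously from $\infty$ to $0$. The algorithm has the following guarantee.

\begin{theorem}\label{thm:main}
Let $K\ge1$ and $T\ge\max\{32,4^{K+1}\}$. Algorithm~\ref{alg} makes at most $2T+700\,\ell\,4^K$ queries. For every comparator policy $\pi^*$ with occupancy measure $\mu^*$, its output satisfies
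\[
\E[\rho(\pi^*)-\rho(\piout)]\le\eps_{\mathrm{opt}}+\eps_{\mathrm{approx}},
\]
where the optimization error is
\[
\eps_{\mathrm{opt}}=\frac{17B\sqrt m+6RD}{\sqrt T}+\frac{12mRD}{T}+\frac{3RD}{2^K}
\]
and the approximation error is
\[
\eps_{\mathrm{approx}}=2\E[\eps_{\piout}]+2\min\Bigl\{\IBE^*+D\,\dist(\Phi^\top\mu^*,\C),\ \ \eps_{\pi^*}+D\norm{\coreeps}_\infty\Bigr\}.
\]
In particular, for every $\eps\in(0,1]$, suitable $T$ and $K$ give $\eps_{\mathrm{opt}}\le\eps$ with
\[
O\left(\frac{m\min\{H,RD\}^2+R^2D^2\log A}{\eps^2}+\frac{mRD}{\eps}\right)
\]
queries, where the hidden constant is absolute.
\end{theorem}

The number of queries is always $O((m+\log A)R^2D^2/\eps^2)$, which up to logarithms is the square root of the previous bound. With the usual normalization $R=1$ and $D=\sqrt dH$, the leading term drops from $m^2d^2H^4\log(mA)/\eps^4$ to $(m+d\log A)H^2/\eps^2$. Each query is accompanied by $O(dA+m)$ arithmetic operations and by at most one monotone scalar equation for $b_t$.

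The approximation error also improves on \eqref{eq:old}. Its first term has the same form, with each algorithm charged for its own softmax output. The first branch of the minimum is at most $\IBE+D\ip{\mu^*}{\coreeps}$, because $\IBE^*\le\IBE$ and the distance to $\C$ is a convex function. The second branch contains no Bellman error at all. The algorithm need not know which branch is smaller.

Our second result shows that the number of queries is optimal up to the factor $\log A$, even when there is no approximation error.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ with the following property. Let $m\ge3$, $\gamma\ge1/2$, $RD\ge6H$ and $0<\eps\le1/100$. Consider all instances with these parameters, of any dimension and with at most $m$ actions, in which $\IBE=0$, $\eps_\pi=0$ for all $\pi$, and $\Phi^\top\mu^*\in\C$ for an optimal policy. If a planner makes at most $n$ queries and has expected suboptimality at most $\eps$ on each of them, then
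\[
n\ge c\left(\frac{mH^2+R^2D^2}{\eps^2}+\frac{mRD}{\eps}\right).
\]
The bound $n\ge c\,(mH^2/\eps^2+mRD/\eps)$ holds even if success is only required on those instances that also satisfy $\ip{\mu^*}{\coreeps}=0$.
\end{theorem}

The last sentence concerns instances on which every approximation term in \eqref{eq:old} vanishes. The proof is in Appendix~\ref{app:lower}.

\section{Analysis}\label{sec:analysis}

We now prove Theorem~\ref{thm:main}. Let $u_t$ be the distribution of $(x_t,a_t)$ given the history before round $t$, and define
\[
\bar u=\frac1T\sum_{t=1}^Tu_t,\qquad \bar\varphi=\Phi^\top\bar u,\qquad
\Gamma=r_{\bar\lambda}+\min_{\theta\in\K}\ip{\bar\varphi-\varphi_{\bar\lambda}}{\theta}.
\]
The state marginal of $u_t$ is $\nu_{\lambda_t}$, so that of $\bar u$ is $\nu_{\bar\lambda}$. We call $\Gamma$ the \emph{certificate} of the first phase. It plays the role of the dynamic duality gap of \citet{NO23}, but involves a single dual comparator instead of a sequence. This is why no inner loop is needed.

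The first lemma shows that the certificate bounds the return of every policy that matches $\bar\varphi$. The identity in its proof is the one used by \citet{CCBG20} and \citet{NO23} when they evaluate the Lagrangian at the value functions of a policy.

\begin{lemma}\label{lem:cert}
For every $\lambda\in\Delta_m$ and every policy $\pi$,
\begin{equation}\label{eq:id}
\bigl|\rho(\pi)-r_\lambda-\ip{\Phi^\top(\nu_\lambda\circ\pi)-\varphi_\lambda}{\theta^\pi}\bigr|\le2\eps_\pi .
\end{equation}
Consequently, on every run of the first phase and for all $\pi$ simultaneously,
\[
\rho(\pi)\ge\Gamma-2\eps_\pi-D\norm{\Phi^\top(\nu_{\bar\lambda}\circ\pi)-\bar\varphi}.
\]
\end{lemma}

\begin{proof}
The definition of $\nu_\lambda$ and the Bellman equation give
\[
\ip{\nu_\lambda\circ\pi}{Q^\pi}=\ip{\nu_\lambda}{V^\pi}=\rho(\pi)+\sum_i\lambda_i\gamma(PV^\pi)(z_i)=\rho(\pi)+\sum_i\lambda_iQ^\pi(z_i)-r_\lambda .
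\]
Replacing $Q^\pi$ by $\Phi\theta^\pi$ changes each of the two averages of $Q^\pi$ by at most $\eps_\pi$, which proves \eqref{eq:id}. For the second claim, take $\lambda=\bar\lambda$, add and subtract $\bar\varphi$, and use $\theta^\pi\in\K$ and $\norm{\theta^\pi}\le D$.
\end{proof}

Next we compare the value of the game with the return of the comparator. The first half of the argument adapts that of \citet{NO23}. The second half uses interpolation from the core set, in the spirit of \citet{TR96} and \citet{ZLKB19}.

\begin{lemma}\label{lem:value}
For every policy $\pi^*$ with occupancy measure $\mu^*$,
\[
f^*\ge\rho(\pi^*)-2\min\bigl\{\IBE^*+D\,\dist(\Phi^\top\mu^*,\C),\ \eps_{\pi^*}+D\norm{\coreeps}_\infty\bigr\}.
\]
\end{lemma}

\begin{proof}
For the first branch, choose $\lambda$ so that $\varphi_\lambda$ is the point of $\C$ nearest to $\Phi^\top\mu^*$. Fix $\theta\in\ball$, and choose $\theta'\in\ball$ with $\norm{r+\gamma PV_\theta-Q_{\theta'}}_\infty\le\IBE^*$. Since $\norm{\theta'-\theta}\le2D$,
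\begin{align*}
\ip{\lambda}{g(\theta)}&\ge\ip{\varphi_\lambda}{\theta'-\theta}-\IBE^*\\
&\ge\ip{\mu^*}{Q_{\theta'}-Q_\theta}-\IBE^*-2D\,\dist(\Phi^\top\mu^*,\C)\\
&\ge\ip{\mu^*}{r+\gamma PV_\theta-Q_\theta}-2\,\IBE^*-2D\,\dist(\Phi^\top\mu^*,\C).
\end{align*}
By \eqref{eq:flow}, we have $(1-\gamma)\ip{\nu_0}{V_\theta}+\gamma\ip{\mu^*}{PV_\theta}=\ip{\nu^{\pi^*}}{V_\theta}\ge\ip{\mu^*}{Q_\theta}$. Inserting both inequalities into the second form of \eqref{eq:f} proves the first branch.

For the second branch, choose for each pair $z$ a vector $b(z)\in\Delta_m$ with $\norm{\varphi(z)-\varphi_{b(z)}}=\coreeps(z)$. The map $\lambda\mapsto\sum_z(\nu_\lambda\circ\pi^*)(z)\,b(z)$ sends $\Delta_m$ continuously into itself, so it has a fixed point $\lambda$. With $u=\nu_\lambda\circ\pi^*$, we have $\varphi_\lambda=\sum_zu(z)\varphi_{b(z)}$, and hence $\norm{\Phi^\top u-\varphi_\lambda}\le\norm{\coreeps}_\infty$. For every $\theta\in\ball$, the inequality $\ip{\nu_\lambda}{V_\theta}\ge\ip{u}{Q_\theta}$ then gives
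\[
f(\lambda,\theta)\ge r_\lambda+\ip{\Phi^\top u-\varphi_\lambda}{\theta}\ge r_\lambda-D\norm{\coreeps}_\infty .
\]
Finally, \eqref{eq:id} gives $r_\lambda\ge\rho(\pi^*)-D\norm{\coreeps}_\infty-2\eps_{\pi^*}$.
\end{proof}

The third lemma shows that the certificate is nearly as large as the value of the game. A direct analysis would bound $|\delta_t|$ by $3RD$ and lead to $mR^2D^2/\eps^2$ queries. We do better by tracking the excess
\[
v_t=\max\{|\ip{c_t}{\theta_t}|-2B,\ 0\}.
\]
A large excess increases the variance for the $\lambda$-player. It also makes the projection move $\theta_t$ closer to every point of $\K$, and this gain covers the cost.

\begin{lemma}\label{lem:phase1}
If $T\ge32$, then $\displaystyle \E[\Gamma]\ge f^*-\frac{17B\sqrt m+6RD}{\sqrt T}-\frac{12mRD}{T}$.
\end{lemma}

\begin{proof}
Let $\lambda^*$ attain the maximum in the definition of $f^*$, and let $\bar h_t=\E_t[h_t]=\Phi^\top u_t-\varphi_{\lambda_t}$. Define the primal and dual regrets
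\[
\Rp=\sum_{t=1}^T\ip{\lambda^*-\lambda_t}{g(\theta_t)},\qquad
\Rd=\max_{\theta\in\K}\sum_{t=1}^T\ip{\bar h_t}{\theta_t-\theta}.
\]
Since $u_t$ is greedy with respect to $\theta_t$, we have $f(\lambda_t,\theta_t)=r_{\lambda_t}+\ip{\bar h_t}{\theta_t}$. Therefore
\[
T\Gamma=\sum_{t}f(\lambda_t,\theta_t)-\Rd=\sum_tf(\lambda^*,\theta_t)-\Rp-\Rd\ge Tf^*-\Rp-\Rd .
\]
Appendices~\ref{app:primal} and~\ref{app:dual} establish the bounds
\begin{align}
\E[\Rp]&\le17B\sqrt{mT}+12mRD+\frac{4}{3RD}\,\E\sum_tv_t^2,\label{eq:primal}\\
\E[\Rd]&\le6RD\sqrt T-\frac{\sqrt T}{4RD}\,\E\sum_tv_t^2.\label{eq:dual}
\end{align}
For $T\ge32$ we have $\sqrt T/4\ge4/3$, so the terms involving $v_t$ have a nonpositive sum.
\end{proof}

It remains to show that the second phase matches $\bar\varphi$. There may be no softmax policy that matches it exactly, so the proof controls the residual directly and uses no bound on the norm of a solution.

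\begin{lemma}\label{lem:phase2}
If $T\ge4^{K+1}$, then $\rms{\Phi^\top(\nu_{\bar\lambda}\circ\piout)-\bar\varphi}\le\sqrt5\,R\,2^{-K}$.
\end{lemma}

\begin{proof}
Put $\zeta_k=R2^{-k}$ and define the residual and its regularized version,
\[
F(w)=\sum_x\nu_{\bar\lambda}(x)\psi_w(x)-\bar\varphi,\qquad F_k(w)=F(w)+\kappa_kw .
\]
These functions are determined by the first phase.

The quantity $\ip{w}{\psi_w(x)}$ equals $\log\sum_ae^{\ip{\varphi(x,a)}{w}}$ minus the entropy of $\pi_w(\cdot|x)$. It is therefore at least $\max_a\ip{\varphi(x,a)}{w}-\log A$. Since $\bar u$ has state marginal $\nu_{\bar\lambda}$, we also have $\ip{w}{\bar\varphi}\le\sum_x\nu_{\bar\lambda}(x)\max_a\ip{\varphi(x,a)}{w}$. Thus $\ip{w}{F(w)}\ge-\ell$ for every $w$, and expanding $\norm{F_k(w)}^2$ gives
\begin{equation}\label{eq:unreg}
\norm{F(w)}^2\le\norm{F_k(w)}^2+2\kappa_k\ell=\norm{F_k(w)}^2+\zeta_k^2 .
\end{equation}
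It therefore suffices to prove that $\rms{F_k(w_k)}\le2\zeta_k$ for $k=0,\dots,K$. This holds for $k=0$, because $\norm{F(0)}\le2R$. Suppose that it holds for $k-1$, and write $\xi^{(s)}=p^{(s)}-F_k(w^{(s)})$ for the estimation error in epoch $k$.

\emph{Start of the epoch.} We have $F_k=\frac34F+\frac14F_{k-1}$. The induction hypothesis and \eqref{eq:unreg} thus give $\rms{F_k(w^{(0)})}\le\sqrt5\,\zeta_{k-1}\le5\zeta_k$. The sampling error of $\hat\psi$ has $L^2$ norm at most $R2^{-k-1}$. The vector $\hat\varphi-\bar\varphi$ is an average of $T$ martingale differences with second moments at most $R^2$, so its $L^2$ norm is at most $R/\sqrt T\le R2^{-k-1}$. Hence
\[
\rms{\xi^{(0)}}\le\zeta_k,\qquad\rms{p^{(0)}}\le6\zeta_k .
\]

\emph{Contraction.} The Jacobian of $w\mapsto\psi_w(x)$ is the covariance matrix of $\varphi(x,\cdot)$ under $\pi_w(\cdot|x)$, whose eigenvalues lie in $[0,R^2]$. Integrating it between $w^{(s-1)}$ and $w^{(s)}$ shows that $p^{(s)}=(I-S_s)p^{(s-1)}$, where $S_s$ is symmetric with eigenvalues in $[\beta\kappa_k,\beta(R^2+\kappa_k)]\subseteq[\beta\kappa_k,1/80]$. As $\beta\kappa_kn_k=5/2$, we get
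\[
\norm{p^{(n_k)}}\le e^{-5/2}\norm{p^{(0)}}\le\norm{p^{(0)}}/12 .
\]
Every $\sigma\in[0,1/80]$ satisfies $144\sigma^2\le1-(1-\sigma)^2$. Applying this to the eigenvalues of $S_s$ gives $144\norm{p^{(s)}-p^{(s-1)}}^2\le\norm{p^{(s-1)}}^2-\norm{p^{(s)}}^2$, and so
\[
\sum_{s=1}^{n_k}\norm{p^{(s)}-p^{(s-1)}}^2\le\norm{p^{(0)}}^2/144 .
\]

\emph{Accumulated noise.} The point $w^{(s)}$ is fixed before the $s$-th state is drawn. Hence $\xi^{(s)}-\xi^{(s-1)}$ equals $p^{(s)}-p^{(s-1)}$ minus its conditional mean. By orthogonality of martingale differences, the last display implies $\rms{\xi^{(n_k)}-\xi^{(0)}}\le\rms{p^{(0)}}/12$. We conclude that
\[
\rms{F_k(w_k)}\le\rms{p^{(n_k)}}+\rms{\xi^{(0)}}+\rms{\xi^{(n_k)}-\xi^{(0)}}\le\frac{\zeta_k}2+\zeta_k+\frac{\zeta_k}2=2\zeta_k .\qedhere
\]
\end{proof}

\paragraph{Proof of Theorem~\ref{thm:main}.}
Apply Lemma~\ref{lem:cert} to $\piout$, take expectations, and insert Lemmas~\ref{lem:value}, \ref{lem:phase1} and~\ref{lem:phase2}. This gives the error bound. The first phase makes $2T$ queries, and the second makes $\sum_{k=1}^K(4+500\ell)4^k\le700\,\ell\,4^K$. For the last claim, take $K=\lceil\log_2(6RD/\eps)\rceil$, and let $T$ be a sufficiently large absolute multiple of $(mB^2+R^2D^2)/\eps^2+mRD/\eps$, rounded up. \qed

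\section{Discussion}

We close with some consequences and limitations of the two theorems.

\paragraph{The role of the core set.}
\citet{NO23} ask whether small core sets exist under reasonable conditions. The first branch of Theorem~\ref{thm:main} depends on the core set only through the distance from the single vector $\Phi^\top\mu^*$ to $\C$, a type of coverage familiar from \citet{ZWB21}. By Carath\'eodory's theorem, every MDP has a core set of at most $d+1$ pairs for which this distance is zero. Also, $m$ independent draws from $\mu^*$ make its expectation at most $R/\sqrt m$. Finding such a set without any information about a good policy is a separate problem, which we do not solve.

\paragraph{Realizability assumptions.}
Theorem~\ref{thm:main} needs either approximate Bellman closedness or coverage of all features, and one cannot drop both. To see this, fix an unknown $j\in\{1,2\}$ and let the initial state have two actions with features $e_1,e_2$ and reward zero. Action $j$ leads to an absorbing core state with feature $e_3$ and reward one. The other action leads to an absorbing state with zero feature and zero reward. For $a\in\{1,2\}$, add an unreachable core state with feature $e_a$ and reward zero, which leads to an absorbing state with feature $e_{3+a}$ and reward $\mathbb I\{a=j\}$. With $D=2H$, all $\eps_\pi$ vanish and $\ip{\mu^*}{\coreeps}=0$. No query depends on $j$, so every planner loses at least $\gamma/2$ for some $j$.

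\paragraph{The scope of the lower bound.}
Theorem~\ref{thm:lower} concerns planners confined to the core set, and it places no restriction on $d$. Its first two terms hold even if $\Phi$ and $\nu_0$ are known in full, whereas the third uses the fact that features are seen only at sampled states. The hard instances are not linear MDPs, although $\IBE=0$. This is consistent with Proposition~5.1 of \citet{JYWJ20}, which requires two distinct feature vectors at every state. \citet{XX26} recently proved an $H^2/\eps^2$ lower bound for offline data in which state-action pairs rarely repeat, and showed that repeated queries restore a linear dependence on $H$ under all-policy concentrability. Theorem~\ref{thm:lower} shows that repeated and adaptive queries do not restore it when only the features of an optimal policy are covered.

\paragraph{Open questions.}
The factor $\log A$ arises only from fitting a softmax policy, and we do not know whether it is necessary. It would also be interesting to find a variance-adaptive version of Algorithm~\ref{alg} that recovers the rate $mH/\eps^2$ on linear MDPs with exact core sets.

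\appendix

\section{Missing proofs for Section~\ref{sec:main}}\label{app:lower}

We prove Theorem~\ref{thm:lower} with three families of instances, one for each term. The testing arguments are the standard ones of \citet{ACFS02} and of Assouad's lemma \citep{Tsy09}. Rescaling features and parameters in opposite directions changes nothing, so we may assume that $R=3$ and $D\ge2H$. Set
\[
p=\frac{50\eps}{H}\le\frac1{2H}\le\frac14,\qquad \chi=\frac{\gamma p}{1-\gamma+\gamma p}.
\]
Then $pH/3\le\chi\le1$, and in particular $\chi/16>\eps$.

\subsection{A common construction}

An instance is specified by integers $k$ and $N$, a vector $\omega\in\real^N$, shifts $s_1,\dots,s_k\in\real^N$, and finitely supported distributions $\Xi_1,\dots,\Xi_k$ on $\real^N$ such that $\Xi_i$ has mean $ps_i$. It has three kinds of states, and actions matter only in the third kind.
\begin{itemize}
\item An \emph{ordinary state} $(i,\xi)$ has an index $i\in\{0,\dots,k\}$ and a label $\xi\in\real^N$. Its feature vector is $(1,e_i,\xi)\in\real^{1+k+N}$, where $e_0=0$, and its reward is $\frac12+\ip\omega\xi$. States with $i=0$ are absorbing. A state with $i\ge1$ stays put with probability $1-p$ and moves to $(0,\xi+s_i)$ otherwise.
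\item For each $i\ge1$, \emph{probe} $i$ has the features and reward of $(i,0)$. It moves to $(I,\xi)$, where $I=i$ with probability $1-p$ and $I=0$ otherwise, and $\xi\sim\Xi_i$ is independent of $I$.
\item A \emph{decision state} can only occur as an initial state. Each of its actions copies the features, reward and next-state distribution of some ordinary state.
\end{itemize}
Rewards are deterministic. The core set consists of one pair at each probe and pairs at absorbing states. Each family below has finitely many states and satisfies
\begin{equation}\label{eq:cond}
\norm\xi\le2\ \text{ and }\ |\ip\omega\xi|\le\tfrac12\ \text{ for all labels},\qquad
\norm{S}_{\mathrm{op}}\le1,\qquad \tfrac14+\norm\omega^2\le\frac{D^2}{4H^2},
\end{equation}
where $S$ is the matrix with columns $s_i$. The conditions on the labels ensure that features have norm at most $3$ and that rewards lie in $[0,1]$.

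\begin{lemma}\label{lem:template}
Under \eqref{eq:cond}, we have $\IBE=0$ and $\eps_\pi=0$ for all $\pi$. Moreover, starting from $(i,0)$ with $i\ge1$, the normalized occupancy of $(0,s_i)$ is $\chi$ and the normalized return is $\frac12+\chi\ip{\omega}{s_i}$.
\end{lemma}

\begin{proof}
Define the linear map $L(c,u,\xi)=(c,(1-p)u,\xi+pSu)$, which has norm at most $1+p$. Every successor state is ordinary, and from every pair $z$ the expected feature vector of the successor is $L\varphi(z)$. With $\vartheta=(\frac12,0,\omega)$, it follows that
\[
r+\gamma PM^\pi Q_\theta=\Phi(\vartheta+\gamma L^\top\theta)\qquad\text{for all $\pi$ and $\theta$.}
\]
We have $\gamma(1+p)\le1-\frac1{2H}$ and $\norm\vartheta\le\frac D{2H}$. So $\theta\mapsto\vartheta+\gamma L^\top\theta$ is a contraction of $\ball$ into itself. This gives $\IBE=0$, and the fixed point represents $Q^\pi$ for every $\pi$. Finally, the normalized occupancy of the starting state $(i,0)$ is $(1-\gamma)\sum_{t\ge0}\gamma^t(1-p)^t=1-\chi$.
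\end{proof}

\subsection{The terms $mH^2/\eps^2$ and $mRD/\eps$}

In the first two families, $k=m-1\ge2$. The process starts in a decision state $x_0$ whose action $i\in\{1,\dots,k\}$ copies $(i,0)$. Instance $j\in\{1,\dots,k\}$ will satisfy $\ip{\omega}{s_i}=\frac14\mathbb I\{i=j\}$, and the vector $s_j$ will be the same for all $j$. The last core pair is at $(0,s_j)$ and has reward $3/4$.

The optimal policy plays $j$ at $x_0$. It only meets the feature vectors of probe $j$ and of $(0,s_j)$, so $\ip{\mu^*}{\coreeps}=0$. By Lemma~\ref{lem:template}, the suboptimality of a policy $\pi$ is $\frac\chi4(1-\pi(j|x_0))$.

In both families, $\Xi_i$ is the same in all instances $j\ne i$. Let $\PP_0$ be the law of the interaction when every probe $i$ answers with this distribution, and let $\PP_j$ be the law in instance $j$. Let $N_j$ be the number of queries to probe $j$, so that $\sum_jN_j\le n$. We have $\E_j[\piout(j|x_0)]\le\E_0[\piout(j|x_0)]+\TV(\PP_0,\PP_j)$. Averaged over $j$, the expected suboptimality is therefore at least $\frac\chi4\bigl(\frac12-\frac1k\sum_j\TV(\PP_0,\PP_j)\bigr)$. Since $\chi/16>\eps$, a successful planner must have
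\begin{equation}\label{eq:tv}
\frac1k\sum_{j=1}^k\TV(\PP_0,\PP_j)>\frac14 .
\end{equation}

\paragraph{First family.}
Take $N=1$, $\omega=1/4$ and $s_i=\mathbb I\{i=j\}$. Let $\Xi_i$ be the distribution on $\{-1,1\}$ with mean $ps_i$. The labels are $-1,0,1$, and also $2$ for absorbing states, so \eqref{eq:cond} holds. The chain rule for relative entropy gives
\[
\mathrm{KL}(\PP_0\|\PP_j)=-\tfrac12\log(1-p^2)\,\E_0[N_j]\le p^2\,\E_0[N_j].
\]
By Pinsker's and Jensen's inequalities, the left side of \eqref{eq:tv} is at most $\sqrt{np^2/(2k)}$. Hence $n>k/(8p^2)=\Omega(mH^2/\eps^2)$.

\paragraph{Second family.}
Take $N=k+1$, let $f_0,\dots,f_k$ be the coordinate vectors of $\real^N$, and put $\tau=H/D\le1/2$ and $q=\tau p$. In instance $j$, let $\omega=(f_0+f_j)/(4\tau)$. For $i\ne j$, let $s_i=\tau f_i$ and let $\Xi_i$ be the point mass at $qf_i$. Let $s_j=\tau f_0$, and let $\Xi_j$ put mass $1-q$ on $qf_j$ and mass $q$ on $f_0-(1-q)f_j$. The mean of $\Xi_j$ is $qf_0=ps_j$, as required. The ordinary states are those reachable from $x_0$ or from a probe.

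We check \eqref{eq:cond}. Both atoms of $\Xi_j$ have inner product $p/4$ with $\omega$, so $\ip\omega\xi\in[0,(1+p)/4]$ for all labels. All labels have norm at most $\sqrt2+\tau\le2$. The columns of $S$ are orthogonal with norm $\tau$. Lastly, $\frac14+\frac1{8\tau^2}\le\frac1{4\tau^2}$.

Couple $\PP_0$ and $\PP_j$ by tossing an independent coin of bias $q$ at each query to probe $j$, and returning the rare label under $\PP_j$ on heads. The two interactions agree until the first head, so $\TV(\PP_0,\PP_j)\le q\,\E_0[N_j]$. Now \eqref{eq:tv} gives $n>k/(4q)=kD/(200\eps)=\Omega(mRD/\eps)$. Together, these two families prove the last sentence of Theorem~\ref{thm:lower}.

\subsection{The term $R^2D^2/\eps^2$}

Take $k=1$ and $N=\lfloor D^2/H^2\rfloor\ge4$, with coordinate vectors $f_1,\dots,f_N$. Instances are indexed by $\sigma\in\{-1,1\}^N$, with $\omega=\sigma/4$ and $s_1=-\sigma/N$. Let $\Xi_1$ be the law of $Yf_J$, where $J$ is uniform and $Y\in\{-1,1\}$ satisfies $\E[Y|J]=-p\sigma_J$. Its mean is $ps_1$.

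In every instance, the ordinary states are $(1,\xi)$, $(0,\xi)$ and $(0,\xi+s)$, for $\xi\in\{0,\pm f_1,\dots,\pm f_N\}$ and $s\in\{\pm1/N\}^N$. Their labels have norm at most $2$ and inner product with $\omega$ in $[-\frac12,\frac12]$. Also $\norm{s_1}\le1$ and $\frac14+\frac N{16}\le\frac N4$, so \eqref{eq:cond} holds. The core pairs are at the probe and at $m-1$ copies of the absorbing state $(0,0)$.

There are decision states $x_1,\dots,x_N$, and action $a\in\{-1,1\}$ at $x_j$ copies $(0,af_j)$. The initial distribution puts mass $\frac1{1+\chi}$ on $(1,0)$ and mass $\frac{\chi}{(1+\chi)N}$ on each $x_j$. The optimal policy plays $\sigma_j$ at $x_j$. By Lemma~\ref{lem:template}, the label component of $\Phi^\top\mu^*$ is
\[
\frac{1}{1+\chi}\,\chi s_1+\frac{\chi}{(1+\chi)N}\,\sigma=0 .
\]
Thus $\Phi^\top\mu^*$ lies on the segment between the core features $(1,0,0)$ and $(1,1,0)$. The suboptimality of a policy $\pi$ is
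\[
\frac{\chi}{2(1+\chi)}\cdot\frac1N\sum_{j=1}^N\pi(-\sigma_j|x_j).
\]

Consider two instances that differ only in $\sigma_j$. Only the answers of the probe differ, and each contributes relative entropy $\frac pN\log\frac{1+p}{1-p}\le3p^2/N$. If $n\le N/(24p^2)$, Pinsker's inequality bounds the total variation distance between the two interactions by $1/4$. The expected probability of the wrong action at $x_j$, averaged over the two instances, is then at least $3/8$. Averaging over $\sigma$ and $j$, the expected suboptimality is at least $3\chi/32>\eps$. A successful planner therefore needs $n>N/(24p^2)=\Omega(R^2D^2/\eps^2)$.

The largest of the three lower bounds is at least their average, which proves Theorem~\ref{thm:lower}. \qed

\section{Missing proofs for Section~\ref{sec:analysis}}

\subsection{The primal regret}\label{app:primal}

We prove \eqref{eq:primal}. By construction, $\E_t[\hat g_t]=g(\theta_t)$. Since $\norm{c_t}\le2R$ and $RD\ge B\ge1$,
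\begin{equation}\label{eq:delta}
|\delta_t|\le3RD,\qquad \delta_t^2\le(3B+v_t)^2\le18B^2+2v_t^2 .
\end{equation}
The definition of $q_t$ and the inequality of arithmetic and geometric means give
\begin{equation}\label{eq:q}
\lambda_{t,i}/q_{t,i}\le2,\qquad \sqrt{\lambda_{t,i}}/q_{t,i}\le\sqrt m .
\end{equation}

Let $\Psi(\lambda)=-2\sum_i\sqrt{\lambda_i}$. Its Bregman divergence is
\[
\mathcal D(\lambda\|\lambda')=\sum_i\frac{\bigl(\sqrt{\lambda_i}-\sqrt{\lambda_i'}\bigr)^2}{\sqrt{\lambda_i'}},
\]
and $\mathcal D(\lambda^*\|\lambda_1)\le2\sqrt m$. The update says that $\nabla\Psi(\lambda_{t+1})-\nabla\Psi(\lambda_t)=\eta\hat g_t-b_t\mathbf 1$. The three-point identity for Bregman divergences thus yields
\[
\eta\ip{\hat g_t}{\lambda^*-\lambda_t}=\mathcal D(\lambda^*\|\lambda_t)-\mathcal D(\lambda^*\|\lambda_{t+1})
+\bigl[\eta\ip{\hat g_t}{\lambda_{t+1}-\lambda_t}-\mathcal D(\lambda_{t+1}\|\lambda_t)\bigr].
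\]
To bound the bracket, write $s=\sqrt{\lambda_{t,i_t}}$, $y=\sqrt{\lambda_{t+1,i_t}}-s$ and $G=\eta\delta_t/q_{t,i_t}$. By \eqref{eq:delta} and \eqref{eq:q}, we have $|G|s\le3\eta RD\sqrt m\le1/2$. Keeping only coordinate $i_t$ of the divergence, the bracket is at most
\[
G(2sy+y^2)-\frac{y^2}{s}\le2Gsy-\frac{y^2}{2s}\le2G^2s^3=2\eta^2W_t\delta_t^2,
\qquad\text{where } W_t=\frac{\lambda_{t,i_t}^{3/2}}{q_{t,i_t}^2}.
\]
By \eqref{eq:q}, $W_t\le2\sqrt m$ always holds, and $\E_t[W_t]=\sum_i\lambda_{t,i}^{3/2}/q_{t,i}\le\sqrt m$. We sum over $t$, divide by $\eta$, apply \eqref{eq:delta}, and take expectations. Since $\lambda^*$ is deterministic, this gives
\[
\E[\Rp]\le\frac{2\sqrt m}{\eta}+36\,\eta\sqrt m\,B^2T+8\,\eta\sqrt m\,\E\sum_tv_t^2 .
\]
By the choice of $\eta$, the first term is at most $8B\sqrt{mT}+12mRD$, the second is at most $9B\sqrt{mT}$, and $8\eta\sqrt m\le4/(3RD)$. \qed

\subsection{The dual regret}\label{app:dual}

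We prove \eqref{eq:dual}. Every $\theta\in\K$ satisfies $|\ip{c_t}{\theta}|\le2B$, so it lies in the slab onto which $\theta_t$ is projected. Hence
\[
\norm{\theta_t'-\theta}^2\le\norm{\theta_t-\theta}^2-\norm{\theta_t-\theta_t'}^2 .
\]
Since $\theta_t'$ is also in the slab, $v_t\le|\ip{c_t}{\theta_t-\theta_t'}|\le2R\norm{\theta_t-\theta_t'}$. Moreover, $\norm{h_t}\le2R$ and $2\alpha\ip{h_t}{\theta_t-\theta_t'}\le\frac12\norm{\theta_t-\theta_t'}^2+2\alpha^2\norm{h_t}^2$. As $\Pi_\ball$ is nonexpansive, these facts give
\begin{align*}
\norm{\theta_{t+1}-\theta}^2
&\le\norm{\theta_t'-\theta}^2-2\alpha\ip{h_t}{\theta_t-\theta}+2\alpha\ip{h_t}{\theta_t-\theta_t'}+\alpha^2\norm{h_t}^2\\
&\le\norm{\theta_t-\theta}^2-2\alpha\ip{h_t}{\theta_t-\theta}+12\alpha^2R^2-\frac{v_t^2}{8R^2}.
\end{align*}
Summing over $t$ and using $\theta_1=0$, we obtain, on every run and for all $\theta\in\K$ simultaneously,
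\[
\sum_t\ip{h_t}{\theta_t-\theta}\le\frac{D^2}{2\alpha}+6\alpha R^2T-\frac{\sum_tv_t^2}{16\alpha R^2}
=\frac72RD\sqrt T-\frac{\sqrt T}{4RD}\sum_tv_t^2 .
\]
It remains to replace $h_t$ by $\bar h_t$. For every $\theta\in\K$,
\[
\sum_t\ip{\bar h_t-h_t}{\theta_t-\theta}\le\sum_t\ip{\bar h_t-h_t}{\theta_t}+D\Bigl\|\sum_t(\bar h_t-h_t)\Bigr\|,
\]
and the right side does not depend on $\theta$. Its first term has mean zero. Its second term has mean at most $2RD\sqrt T$, by orthogonality of martingale differences. Adding the last two displays, maximizing over $\theta\in\K$ and taking expectations proves \eqref{eq:dual}. \qed

\end{document}
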